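# A Short Proof of the Lower Bound for PAC Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutreja and Shafer (2023) showed that PAC verifying a class of VC dimension $d$ costs the verifier $\Omega(\sqrt d/\varepsilon^2)$ i.i.d. samples. Their argument uses a holdout sample to turn the verifier into a distribution tester, and then appeals to a lower bound of Paninski. We first give a short, self-contained proof of their theorem: score the verifier's output on two noiseless examples, and apply the Cauchy–Schwarz inequality once. The proof needs no tester, coupling, tail bound or union bound, and it covers all $\varepsilon,\delta<1/2$. Second, we show that the bound fails for every $\varepsilon\ge 1/2$.

## 1 Introduction

A basic question about any task is how much cheaper it is to check a solution than to find one. For learning, the natural measure of cost is data. In *PAC verification*, introduced by Goldwasser, Rothblum, Shafer and Yehudayoff (2021), a verifier holds a few samples from an unknown distribution $\mathcal D$ and consults an untrusted prover. It seeks a hypothesis $h$ whose loss satisfies

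$$L_{\mathcal D}(h)\le \inf_{h'\in\mathcal H}L_{\mathcal D}(h')+\varepsilon, \tag{1}$$

and it may reject if the prover cheats.

Without a prover, this takes $\Theta(d/\varepsilon^2)$ samples, where $d$ is the VC dimension of $\mathcal H$. Mutreja and Shafer (2023) proved that, whatever the class, a prover cannot bring the number below order $\sqrt d/\varepsilon^2$. That theorem is the subject of this paper. We do not revisit their verification protocols.

### 1.1 Our Contributions

First, we simplify the proof of the lower bound. The original proof has three parts:

1. It cites the total variation bound of Paninski (2008).
2. It converts that bound into a testing lower bound by a maximal coupling.
3. It builds a tester from the verifier and a holdout sample of size $\Theta(1/\varepsilon^2)$, and analyzes it by two applications of Hoeffding's inequality and a union bound.

Our observation is that the examples used to evaluate the verifier's output need not come from $\mathcal D$. They exist only in the analysis, so we may give them *noiseless* labels, which no tester could obtain. Two such examples suffice. Parts 2 and 3 then give way to two exact computations of an expectation, one for completeness and one for soundness. In place of part 1 we use a standard second moment calculation, which takes a few lines and is included in full.

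Second, we identify the values of $\varepsilon$ for which the theorem is true. It was stated for $\varepsilon\in(0,1)$, but the distributions in its proof exist only for $\varepsilon\le1/4$. Our argument works for every $\varepsilon<1/2$, and we give a counterexample for every $\varepsilon\ge1/2$.

### 1.2 Related Works

The closest work is Mutreja and Shafer (2023). We keep their hard distributions, which are a labeled form of Paninski's. We also keep their cheating prover, which behaves honestly on imaginary uniform data. Simulating the honest prover in this way is familiar from interactive proofs for distribution testing (Chiesa and Gur, 2018; Herman and Rothblum, 2022), and Caro et al. (2024) state it as a general principle.

Lemma 3.1 below is the usual second moment argument of Ingster (see Ingster and Suslina, 2003, and the exposition in Canonne, 2022). Our only change is to let the examples have different noise levels. Revealing side information in a lower bound is a classical device, as is estimating a square by a product of two independent observations. What we have not seen before is their use to dispense with the reduction to testing.

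Arguments based on the birthday paradox give weaker bounds. An earlier version of Mutreja and Shafer's paper obtains $\Omega(\sqrt d)$ in this way. Bun, Desai and Ferreira Pinto (2026) relate verification to testing against bounded distinguishers, and prove a birthday bound in terms of Rademacher complexity. On a shattered set it has order $\sqrt d/\varepsilon$. For the rate $\sqrt d/\varepsilon^2$, both they and Ngo and Kim (2026) rely on the existing verification lower bound.

### 1.3 Preliminaries

**Notation.** Labels are $\pm1$, and $[d]=\{1,\dots,d\}$. For real functions $f,g$ defined on a finite set $X$, we write $\langle f,g\rangle=\frac1{|X|}\sum_{x\in X}f(x)g(x)$.

#### PAC Learning

**Definition 1.1.** A class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ *shatters* $X\subseteq\mathcal X$ if every function $X\to\{\pm1\}$ is the restriction of a member of $\mathcal H$. Its *VC dimension* is the supremum of the sizes of the finite sets it shatters.

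**Definition 1.2.** Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. The *loss* of $h$ is $L_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[h(x)\ne y]$. With $\mathcal H$ and $\varepsilon$ fixed, we call $h$ *good for $\mathcal D$* if it satisfies (1).

#### PAC Verification of a Hypothesis Class

**Definition 1.3** (Goldwasser et al., 2021). Let $V$ and $P$ be interacting randomized algorithms that receive independent i.i.d. samples from $\mathcal D$, of sizes $m_V$ and $m_P$. At the end, $V$ outputs a member of $\mathcal H$ or $\mathsf{reject}$. The pair *PAC verifies $\mathcal H$ with parameters $(\varepsilon,\delta)$* if the following hold for every $\mathcal D$.

- **Completeness.** When interacting with $P$, the verifier outputs a good hypothesis with probability at least $1-\delta$.
- **Soundness.** When interacting with any prover $P'$, which may be unbounded and may depend on $\mathcal D$, the verifier outputs a hypothesis that is not good with probability at most $\delta$.

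## 2 Technical Overview

Our main result is a new proof of the following theorem.

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\gamma=\min\{1/2,\,1-2\varepsilon\}$. Let $\mathcal H$ have VC dimension $d\in\mathbb N$. If $(V,P)$ PAC verifies $\mathcal H$ with parameters $(\varepsilon,\delta)$, then*

$$m_V\ \ge\ \frac{(1-2\delta)\gamma^2\sqrt d-4}{32\,\varepsilon^2}.$$

Taking $\delta=1/3$ gives Mutreja and Shafer's bound $m_V\ge(C\sqrt d-c)/\varepsilon^2$, with $C=1/384$ and $c=1/8$ for all $\varepsilon\le1/4$. More generally, one pair of constants serves all $\varepsilon\le\varepsilon_0$, for any fixed $\varepsilon_0<1/2$. Their statement leaves the constants unspecified, and we do not optimize them.

*Proof Idea.* On a shattered set, the labels are either uniform or slightly biased towards a hidden function $\sigma$. The prover always acts as if they were uniform. In the first case the verifier usually accepts. In the second case it usually either rejects or outputs $h$ with $\langle h,\sigma\rangle\ge\gamma$.

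Append two examples $(x,y)$ and $(x',y')$, labeled uniformly in the first case and exactly by $\sigma$ in the second. Give the verifier the score $0$ for rejecting, and $\gamma^2-yh(x)\,y'h(x')$ for outputting $h$. The mean score is at least $(1-\delta)\gamma^2$ in the first case and at most $\delta\gamma^2$ in the second. For random $\sigma$, Cauchy–Schwarz bounds the difference by $O\big((m_V\varepsilon^2+2)/\sqrt d\big)$. ∎

Some restriction on $\varepsilon$ is necessary. Let $\mathcal H=\{\pm1\}^{[d]}$, and let the verifier draw one sample and output its label as a constant function. The loss exceeds $2/3$ only if that label has probability below $1/3$. So one sample suffices for $(\varepsilon,\delta)=(2/3,1/3)$, for every $d$. Our second result shows that the threshold is exactly $1/2$.

**Proposition 2.2.** *For every $\varepsilon\ge1/2$, the class $\{\pm1\}^{[d]}$ can be PAC verified with parameters $(\varepsilon,1/3)$ and $m_V=O(\log(2d))$.*

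*Proof Idea.* A random hypothesis that agrees with one sample is good with probability slightly above $1/2$. So the verifier can afford to output such a guess with probability slightly above $2/3$. ∎

## 3 The Lower Bound for VC Classes

Fix a shattered set $X$ of size $d$, and let $\mathcal U$ be the uniform distribution on $X\times\{\pm1\}$. For $\sigma\in\{\pm1\}^X$ and $r\in[0,1]$, define a distribution on the same set by

$$\mathcal D_{\sigma,r}(x,y)=\frac{1+r\,y\,\sigma(x)}{2d}.$$

Under $\mathcal D_{\sigma,r}$, every $h$ satisfies $\mathbb E[yh(x)]=r\langle h,\sigma\rangle$. When $r=1$ the label is noiseless: $y=\sigma(x)$.

**Lemma 3.1.** *Let $r_1,\dots,r_n\in[0,1]$ and $a=\sum_i r_i^2$, and suppose $a\le\sqrt d$. Let $\mathcal Q_\sigma=\mathcal D_{\sigma,r_1}\times\dots\times\mathcal D_{\sigma,r_n}$, with $\sigma$ uniform in $\{\pm1\}^X$. Then every $f:(X\times\{\pm1\})^n\to[-2,2]$ satisfies*

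$$\mathbb E_{\mathcal U^n}[f]-\mathbb E_\sigma\,\mathbb E_{\mathcal Q_\sigma}[f]\le \frac{2a}{\sqrt d}.$$

*Proof.* The mixture $\mathbb E_\sigma\mathcal Q_\sigma$ has density $W=\mathbb E_\sigma\prod_i\big(1+r_iy_i\sigma(x_i)\big)$ with respect to $\mathcal U^n$. Write $W^2$ as an average over two independent copies $\sigma,\tau$, and integrate out each example using

$$\mathbb E_{(x,y)\sim\mathcal U}\big[(1+ry\sigma(x))(1+ry\tau(x))\big]=1+r^2\langle\sigma,\tau\rangle\ge 0.$$

The $d$ signs $\sigma(x)\tau(x)$ are independent and uniform. Since $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$,

$$\mathbb E_{\mathcal U^n}[W^2]=\mathbb E_{\sigma,\tau}\prod_i\big(1+r_i^2\langle\sigma,\tau\rangle\big)\le\mathbb E_{\sigma,\tau}\,e^{a\langle\sigma,\tau\rangle}=\cosh(a/d)^d\le e^{a^2/(2d)}\le1+\frac{a^2}{d}.$$

The last step uses $e^t\le1+2t$ on $[0,1]$. As $W$ has mean $1$, Cauchy–Schwarz gives

$$\mathbb E_{\mathcal U^n}[f\cdot(1-W)]\le2\sqrt{\mathbb E_{\mathcal U^n}[W^2]-1}\le \frac{2a}{\sqrt d}.\qquad∎$$

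*Proof of Theorem 2.1.* Let $m=m_V$ and $\rho=2\varepsilon/(1-\gamma)=\min\{4\varepsilon,1\}$. The loss of $h$ under $\mathcal D_{\sigma,\rho}$ is $(1-\rho\langle h,\sigma\rangle)/2$, and some member of $\mathcal H$ agrees with $\sigma$ on $X$. Hence

$$h\text{ is good for }\mathcal D_{\sigma,\rho}\iff\langle h,\sigma\rangle\ge\gamma. \tag{2}$$

Let $P_{\mathcal U}$ be the prover that generates its own samples from $\mathcal U$ and runs $P$ on them. Given a list $S$ of $m$ examples, let $h$ be the output of $V(S)$ after interacting with $P_{\mathcal U}$. Given two more examples $(x,y)$ and $(x',y')$, define the *score* to be

$$\begin{cases}0&\text{if }h=\mathsf{reject},\\[2pt] \gamma^2-yh(x)\cdot y'h(x')&\text{otherwise.}\end{cases}$$

Let $f$ be the score averaged over the randomness of $V$ and $P_{\mathcal U}$. It is a function of the $m+2$ examples alone, with values in $[-2,2]$.

Suppose the examples are drawn from $\mathcal U^{m+2}$. Then the interaction is an honest execution on $\mathcal U$, and $y$ is a uniform sign independent of everything else. By completeness,

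$$\mathbb E_{\mathcal U^{m+2}}[f]=\gamma^2\,\mathbb P[h\ne\mathsf{reject}]\ge(1-\delta)\gamma^2. \tag{3}$$

Now fix $\sigma$, and draw the examples from $\mathcal Q_\sigma=(\mathcal D_{\sigma,\rho})^m\times(\mathcal D_{\sigma,1})^2$. Given an output $h\neq\mathsf{reject}$, the factors $yh(x)$ and $y'h(x')$ are independent, each with mean $\langle h,\sigma\rangle$. So the conditional mean score is $\gamma^2-\langle h,\sigma\rangle^2$. This is always at most $\gamma^2$, and by (2) it is at most $0$ when $h$ is good. By soundness for $\mathcal D_{\sigma,\rho}$ against $P_{\mathcal U}$,

$$\mathbb E_{\mathcal Q_\sigma}[f]\le\delta\gamma^2. \tag{4}$$

Apply Lemma 3.1 with $a=m\rho^2+2$. By (3) and (4),

$$(1-2\delta)\gamma^2\sqrt d\ \le\ 2a\ \le\ 32\,\varepsilon^2m+4,$$

where the first inequality is trivial if $a>\sqrt d$. Rearranging proves the theorem. ∎

**Remark 3.2.** The second noiseless example is there to produce a square. With only one, the mean score would be linear in $\langle h,\sigma\rangle$. Outputs negatively correlated with $\sigma$ would then score above $\gamma^2$, and the argument for (4) would fail.

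**Remark 3.3.** The proof never uses that the output lies in $\mathcal H$, and all of its distributions have the same marginal on $\mathcal X$. The bound therefore also holds for improper verifiers that know the marginal.

## 4 Verification for $\varepsilon\ge 1/2$

This section shows only that the range of $\varepsilon$ in Theorem 2.1 cannot be extended. It plays no part in the proof of that theorem. We use the inequality of Hoeffding (1963): the average of $k$ i.i.d. variables in $[0,1]$ differs from its mean by more than $t$ with probability at most $2e^{-2kt^2}$.

*Proof of Proposition 2.2.* It suffices to treat $\varepsilon=1/2$. Let $\kappa=1/(6d)$, and let $\mathrm{Opt}$ be the least loss in the class. The protocol is as follows.

1. The prover sends a hypothesis $g$. The honest prover minimizes the empirical loss on a sample large enough that $L_{\mathcal D}(g)\le\mathrm{Opt}+0.05$ with probability at least $1-\kappa/2$. Such a sample size exists by Hoeffding's inequality, since the class is finite.
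2. The verifier uses $O(\log(2d))$ samples to estimate $L_{\mathcal D}(g)$ to within $0.05$, with failure probability at most $\kappa/2$. If the estimate is at most $0.45$, it outputs $g$.
3. Otherwise, it *guesses* with probability $2/3+\kappa$ and rejects with the remaining probability. To guess, it draws a fresh sample $(x,y)$ and outputs a uniformly random $h$ subject to $h(x)=y$.

Let $w(x)=\mathcal D(x,1)-\mathcal D(x,-1)$ and $s(h)=\sum_xw(x)h(x)$. Then $L_{\mathcal D}(h)=(1-s(h))/2$ and $\mathrm{Opt}=(1-\|w\|_1)/2$. Every hypothesis with loss at most $1/2$ is good. Moreover, no loss exceeds $1-\mathrm{Opt}$, so every hypothesis is good when $\mathrm{Opt}\ge1/4$.

For completeness, with probability at least $1-\kappa$ the accuracy guarantees of steps 1 and 2 both hold. In that event, an output in step 2 has loss at most $1/2$. If step 3 is reached, then $\mathrm{Opt}>0.35$ and any guess is good. So the verifier succeeds with probability at least $(1-\kappa)(2/3+\kappa)\ge2/3$.

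For soundness, we may assume $\mathrm{Opt}<1/4$, so that $\max_x|w(x)|>1/(2d)$. The guess equals a given $h$ with probability $2^{1-d}(1-L_{\mathcal D}(h))=2^{-d}(1+s(h))$. Let $u$ be uniform in $\{\pm1\}^{[d]}$. Then $s(u)$ is symmetric, and $\mathbb E|s(u)|\ge|\mathbb E[s(u)u(x)]|=|w(x)|$ for every $x$. Hence the guess is good with probability at least

$$\mathbb E\big[(1+s(u))\,\mathbf 1(s(u)\ge0)\big]\ge\frac12+\frac12\,\mathbb E|s(u)|\ge\frac12+\frac1{4d}.$$

Whatever the prover sends, the probability of outputting a hypothesis that is not good is therefore at most

$$\frac\kappa2+\Big(\frac23+\kappa\Big)\Big(\frac12-\frac1{4d}\Big)\le\frac13+\kappa-\frac1{6d}=\frac13.\qquad∎$$

## 5 Discussion and Future Work

A reduction to testing has to evaluate the verifier's output on noisy data, which is why it needs a holdout sample and concentration bounds. Lemma 3.1 charges each example only its squared bias, out of a budget of order $\sqrt d$. Two noiseless examples are therefore almost free, and they make the evaluation an identity.

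The same device may help in other verification problems in which a good output must correlate with a hidden parameter, particularly when the loss is expensive to estimate from samples. We have not determined the optimal dependence on $1-2\varepsilon$ as $\varepsilon$ approaches $1/2$.

## References

- M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- C. L. Canonne. Topics and techniques in distribution testing. *Foundations and Trends in Communications and Information Theory*, 19(6):1032–1198, 2022.
- M. C. Caro, J. Eisert, M. Hinsche, M. Ioannou, A. Nietner and R. Sweke. Interactive proofs for verifying (quantum) learning and testing. arXiv:2410.23969, 2024.
- A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.
- S. Goldwasser, G. N. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
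- T. Herman and G. N. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. *STOC*, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- S. Mutreja and J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023. arXiv:2211.17096.
- M. Ngo and M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.
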